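# Convergence rates for the iteratively regularized Landweber iteration under one-sided range inclusions, with applications to shape identification

Claude

*Autonomous unpublished manuscript*

**Abstract.** We prove convergence rates for the iteratively regularized Landweber iteration in Hilbert space without a tangential cone condition, and without assuming that $F'(x)$ and $F'(x^\dagger)$ differ by a factor close to the identity. We require that the range of $F'(x)$, or of its adjoint, be contained in the corresponding range at the solution $x^\dagger$, for $x$ in a solid cone with vertex $x^\dagger$. For analytic $F$, this set inclusion alone gives the rates of the linear theory under Hölder source conditions of every order $\nu\in(0,1]$. A uniform inclusion admits logarithmic source conditions of order $p>2$ if $F$ is analytic, and Hölder conditions of order $\nu>1/(k-1)$ if $F$ has $k$ bounded continuous derivatives. Neither threshold can be lowered. All results are local and use a priori stopping.

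As a consequence, the iteration converges locally with logarithmic rates for the inverse potential problem and for the identification of a perfectly conducting inclusion, for smooth star-shaped domains in two and three dimensions. For the planar potential problem with boundaries of Sobolev smoothness above $7/2$ we obtain the optimal exponent.

**Keywords:** regularization, nonlinear inverse problems, Landweber iteration, range inclusion, logarithmic source condition, shape identification

The convergence theory of iterative regularization rests on structural conditions on the forward operator which exclude some of its oldest test problems.

Two such model problems are the following. Let $\Omega$ be the unit ball of $\mathbb R^d$, $d\in\{2,3\}$, and $S=\partial\Omega$. A continuous function $x<0$ on $S$ describes the star-shaped domain $D_x\subset\Omega$ whose boundary is parametrized by $z_x(\xi)=e^{x(\xi)}\xi$, $\xi\in S$. We wish to recover $x$ from the normal derivative on $S$ of the solution of

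$$-\Delta u=\chi_{D_x}\ \text{ in }\Omega,\qquad u=0\ \text{ on }S \tag{1}$$

(the inverse potential problem), or of

$$\Delta u=0\ \text{ in }\Omega\setminus\overline{D_x},\qquad u=0\ \text{ on }\partial D_x,\qquad u=1\ \text{ on }S \tag{2}$$

(a perfectly conducting inclusion). Both problems are exponentially ill-posed. They are instances of an operator equation

$$F(x)=y \tag{3}$$

between real Hilbert spaces $X$ and $Y$. We denote a solution by $x^\dagger$, an initial guess by $x_0$, and put $A=F'(x^\dagger)$, $e_0=x^\dagger-x_0$. The available data satisfy

$$\|y-y^\delta\|\le\delta . \tag{4}$$

The iteratively regularized Landweber iteration

$$x_{n+1}^\delta=x_n^\delta-\mu F'(x_n^\delta)^*\big(F(x_n^\delta)-y^\delta\big)-\alpha_n(x_n^\delta-x_0),\qquad x_0^\delta=x_0, \tag{5}$$

is due to Scherzer [22]. Kaltenbacher [14] proved rates for it in Banach space under a Hölder type variational inequality of order $\nu$ and a condition on the degree of nonlinearity (cf. [8]). In Hilbert space the latter reads

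$$\|(F'(x^\dagger+v)-A)v\|\le C\|Av\|^{c_1}\|v\|^{2c_2},\qquad c_1+c_2\tfrac{2\nu}{\nu+1}\ge1 . \tag{6}$$

Thus smoothness of $e_0$ can compensate for nonlinearity of $F$. Other rates results use the tangential cone condition and factorizations

$$F'(x)=R_xA\quad\text{or}\quad F'(x)=AR_x,\qquad \|R_x-I\|\le C\|x-x^\dagger\|, \tag{7}$$

or variants of them, on a full neighbourhood of $x^\dagger$. See [7, 3, 15] and, for recent work on Landweber type methods, [13, 5]. Norm equivalences with arbitrary constants are admitted in [11], but that analysis concerns global minimizers of the Tikhonov functional.

Iterative methods for (1) were studied in [10] and [12]. The latter paper proves logarithmic rates for a Gauss–Newton method under a nonlinearity condition which, as far as we know, has not been verified for this problem. For a Newton type method in obstacle scattering with analytic boundaries see [19]. We are not aware of a convergence proof for a gradient type regularization method for (1) or (2) with general non-analytic boundaries. In fact, (7), the tangential cone condition, and (6) with $c_1>0$ all fail for (1), see Remark 4.

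What these problems do have is a one-sided property familiar from the factorization method [16]: ranges shrink when the domain shrinks. Our aim is to show that such a property is enough. Smoothness of $F$ turns it into a version of (7) that holds at each scale with a small loss, and this loss is paid for by smoothness of $e_0$, as in (6).

For a bounded linear operator $B$ and $t\in(0,1]$ write

$$|h|_{B,t}=\big(\|Bh\|^2+t^2\|h\|^2\big)^{1/2}.$$

As a source condition we use the variational inequality

$$|\langle e_0,h\rangle|\le\beta\,\frac{\varphi(t)}{t}\,|h|_{A,t}\qquad\text{for all }h\in X,\ t\in(0,1], \tag{8}$$

where

$$\varphi(t)=t^\nu\quad(0<\nu\le1)\qquad\text{or}\qquad\varphi(t)=\big(1+\tfrac1p|\ln t|\big)^{-p}\quad(p>0). \tag{9}$$

In both cases $\varphi$ is increasing, $\varphi(1)=1$, and $\varphi(t)/t$ is nonincreasing. The inequality $|\langle e_0,h\rangle|\le\beta\|h\|^{1-\nu}\|Ah\|^\nu$ of [14] implies (8). If $\|A\|\le1$, so does $e_0=\varphi((A^*A)^{1/2})w$ with $\|w\|\le\beta$.

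We assume that $F$ is defined on a ball $\mathcal B_\rho(x^\dagger)$ and scaled so that $\|F'(x)\|\le1$ there. We call $F$ analytic if, for some such $\rho$, $F'(x^\dagger+v)=\sum_{m\geq0} P_m(v)$ with continuous $m$-homogeneous polynomials satisfying $\|P_m(v)\|\le C(\|v\|/\rho)^m$. Let

$$\mathcal C=\{\tau v:\ 0<\tau\le1,\ \|v-\bar v\|\le r_0\}\subset\mathcal B_\rho(0),\qquad \bar v\in X,\ r_0>0, \tag{10}$$

be a cone, which may be arbitrarily short and narrow. Our structural assumption is that either

$$\mathcal R(F'(x)^*)\subset\mathcal R(A^*)\qquad\text{for all }x\in x^\dagger+\mathcal C \tag{11}$$

or

$$\mathcal R(F'(x))\subset\mathcal R(A)\qquad\text{for all }x\in x^\dagger+\mathcal C . \tag{12}$$

By Douglas' lemma [4], these inclusions are equivalent to the existence of a finite $c(x)$ with

$$\|F'(x)h\|\le c(x)\|Ah\|\ \ \forall h,\qquad\text{respectively}\qquad\|F'(x)^*w\|\le c(x)\|A^*w\|\ \ \forall w. \tag{13}$$

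We take $c(x)$ minimal, so that it is lower semicontinuous. In some cases we require the bound

$$c(x^\dagger+\tau v)\le C\tau^{-a}\qquad\text{for }0<\tau\le1,\ \|v-\bar v\|\le r_0, \tag{14}$$

where $C$ may be arbitrarily large. We call the inclusion uniform if $a=0$. Three situations are covered.

* **(A)** $F\in C^k$ with bounded $k$-th derivative, $k\ge3$, (14) holds with $a=0$, and $\varphi(t)=t^\nu$ with $\frac1{k-1}<\nu\le1$.
* **(B)** $F$ is analytic and $\varphi(t)=t^\nu$ with $0<\nu\le1$. No bound on $c(x)$ is assumed.
* **(C)** $F$ is analytic, (14) holds with some $a\ge0$, and $\varphi$ is logarithmic of order $p>2+2a$.

The parameters in (5) are fixed once and for all as

$$\mu=\tfrac14,\qquad\alpha_n=\tfrac14t_n^2,\qquad t_n=\big(1+\tfrac n{256}\big)^{-1/2},$$

and we put

$$n_*=\sup\{n:\ \beta t_n\varphi(t_n)\ge\delta\}. \tag{15}$$

**Theorem 1.** *Assume (11) or (12), and one of (A), (B), (C). Then there is $\beta_0>0$, independent of $x_0$ and $\delta$, such that the following holds. If (8) is satisfied with $0<\beta\le\beta_0$, and $0\le\delta\le\beta$, then the iterates (5) remain in $\mathcal B_\rho(x^\dagger)$ for $n\le n_*$, and*

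$$\|x_n^\delta-x^\dagger\|\le39\,\beta\,\varphi(t_n)\qquad\text{for all }n\le n_* . \tag{16}$$

*For $\delta=0$ this applies to all $n$. For $\delta>0$ it gives, in cases (A) and (B),*

$$\|x_{n_*}^\delta-x^\dagger\|\le40\,\beta^{\frac1{\nu+1}}\delta^{\frac\nu{\nu+1}}, \tag{17}$$

*and in case (C), with $n(\delta)=\lceil1/\delta\rceil$,*

$$\|x_{n(\delta)}^\delta-x^\dagger\|=O(|\ln\delta|^{-p})\qquad\text{as }\delta\to0. \tag{18}$$

*Remark 1.* Neither $x_0$ nor the iterates have to lie in $x^\dagger+\mathcal C$, and the cone need not be known. As in [14], nothing is asserted without a source condition. Unlike [14], we treat Hilbert spaces only.

The first step of the proof is an interpolation argument of Landau–Kolmogorov type, which in case (B) is akin to Leja's polynomial lemma. The other two steps view (5) as gradient descent on a slowly changing Tikhonov functional, as in [20], with a gradient inequality of Polyak's type [17] in place of convexity.

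*Proof.* By decreasing $\rho$ and rescaling the cone we may assume that $\|F''\|\le1/\rho$ on $\mathcal B_\rho(x^\dagger)$ and $\mathcal C\subset\mathcal B_{\rho/2}(0)$.

*Step 1.* We show that there are $\gamma\in(0,1)$ and $K\ge2/\rho$ such that, with $\omega(t)=K\varphi(t)^{-\gamma}$,

$$\begin{aligned}\|(F'(x^\dagger+v)-A)h\|&\le\omega(t)\|v\|\,|h|_{A,t}&&\text{under (11)},\\ \|(F'(x^\dagger+v)-A)^*w\|&\le\omega(t)\|v\|\,|w|_{A^*,t}&&\text{under (12)},\end{aligned} \tag{19}$$

for all $t\in(0,1]$ and all $v\in X$ with $\omega(t)\|v\|\le1$. Put

$$G_t(v)=F'(x^\dagger+v)(A^*A+t^2)^{-1/2},\qquad\text{respectively}\qquad G_t(v)=(AA^*+t^2)^{-1/2}F'(x^\dagger+v).$$

Then (19) means $\|G_t(v)-G_t(0)\|\le\omega(t)\|v\|$, and (13) gives $\|G_t(v)\|\le c(x^\dagger+v)$ on $\mathcal C$.

We use two classical facts on polynomials of degree at most $N$, see [2]. They extend to vector-valued polynomials by applying functionals.

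* Markov: on an interval of length $\ell$, differentiation increases the maximum norm at most by the factor $2N^2/\ell$.
* Remez: a polynomial bounded by $M$ on a subset of $[0,1]$ of measure at least $1-\lambda$, $\lambda\le\frac12$, is bounded by $Me^{3N\sqrt\lambda}$ on $[0,1]$.

Let $\Pi$ be a polynomial on $X$ of degree at most $N$ with $\|\Pi\|\le M$ on $\sigma\mathcal C$, where $0<\sigma\le1$. For $\|u\|=r_0$, the polynomial $\pi(s_1,s_2)=\Pi(s_1(\bar v+u)+s_2(\bar v-u))$ is bounded by $M$ on $[0,\sigma/2]^2$. By Markov's inequality its partial derivatives of order $m$ are bounded there by $M(4N^2/\sigma)^m$. Since $\Pi(su)=\pi(s/2,-s/2)$, Taylor's formula at $0$ gives $\|\Pi(su)-\Pi(0)\|\le M(e^{4N^2|s|/\sigma}-1)$. Hence

$$\|\Pi(v)-\Pi(0)\|\le\frac{8MN^2}{\sigma r_0}\|v\|\qquad\text{for all }v\text{ with }\|v\|\le\frac{\sigma r_0}{4N^2}. \tag{20}$$

In case (A) let $\sigma=t^{1/(k-1)}$ and let $\Pi$ be the Taylor polynomial of $G_t$ of degree $k-2$ at $0$. Then $\|G_t(v)-\Pi(v)\|\le C\|v\|^{k-1}/t=C(\|v\|/\sigma)^{k-1}$. So $\Pi$ is bounded on $\sigma\mathcal C$ independently of $t$. By (20), $\|G_t(v)-G_t(0)\|\le C\|v\|/\sigma$ whenever $\|v\|/\sigma$ is below a fixed constant. This is (19) with $\gamma=1/(\nu(k-1))$.

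In cases (B) and (C) let $\Pi_t$ be the Taylor polynomial of $G_t$ of degree $N=2+\lceil\log_2(1/t)\rceil$. Then

$$\|G_t(v)-\Pi_t(v)\|\le Ct^{-1}(\|v\|/\rho)^{N+1}\le C\|v\|\qquad\text{for }\|v\|\le\rho/2. \tag{21}$$

In case (C) it follows that $\|\Pi_t(\tau v)\|\le CN^{2a}$ for $N^{-2}\le\tau\le1$ and $\|v-\bar v\|\le r_0$. Remez' inequality with $\lambda=N^{-2}$ extends this bound to $\mathcal C$. Now (20) with $\sigma=1$ and (21) give $\|G_t(v)-G_t(0)\|\le CN^{2+2a}\|v\|$ whenever $N^2\|v\|$ is below a fixed constant. As $N\le C\varphi(t)^{-1/p}$, this is (19) with $\gamma=(2+2a)/p$.

In case (B) fix $\lambda>0$ so small that $e^{3N\sqrt\lambda}\le Ct^{-\nu/4}$ for all $t$. For each $v$ with $\|v-\bar v\|\le r_0$, the finite measurable function $\tau\mapsto c(x^\dagger+\tau v)$ is bounded outside a subset of $(0,1]$ of measure at most $\lambda$. By (21) and Remez' inequality,

$$M(v)=\sup_{0<t\le1}\ \sup_{0\le\tau\le1}t^{\nu/4}\|\Pi_t(\tau v)\|<\infty .$$

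The function $M$ is lower semicontinuous, so by Baire's theorem it is bounded on some ball. We apply (20) to the cone generated by this ball and obtain $\|G_t(v)-G_t(0)\|\le CN^2t^{-\nu/4}\|v\|$ whenever $N^2\|v\|$ is below a fixed constant. This gives (19) with $\gamma=\frac12$.

*Step 2.* Fix $t\in(0,1]$ and $x=x^\dagger+v$ with $\eta:=\omega(t)\|v\|\le\frac1{32}$. We abbreviate

$$B=F'(x),\qquad\bar B=\int_0^1F'(x^\dagger+sv)\,ds,\qquad r=F(x)-y=\bar Bv,$$

$$m=(\|r\|^2+t^2\|v\|^2)^{1/2}=|v|_{\bar B,t},\qquad b=\delta+2\beta t\varphi(t).$$

By averaging, the bound (19) holds for $\bar B-A$ as well as for $B-A$.

We claim that, with a constant $C_1$ depending only on $K$ and $\gamma$,

$$t^2|\langle e_0,h\rangle|\le\big(2\beta t\varphi(t)+C_1\beta m\big)|h|_{E,t}\qquad\text{for }h\in X,\ E\in\{B,\bar B\}. \tag{22}$$

Under (11) this follows from (8) and $|h|_{E,t}\ge(1-\eta)|h|_{A,t}$.

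Under (12) put $w_s=A(A^*A+s^2)^{-1}e_0$. By (8),

$$\|e_0-A^*w_s\|^2+s^2\|w_s\|^2=s^2\langle e_0,(A^*A+s^2)^{-1}e_0\rangle\le\beta^2\varphi(s)^2 . \tag{23}$$

Choose $1=s_0>\dots>s_J=t$ with $\varphi(s_j)=2^{-j}$ for $j<J$ and $\varphi(s_J)\ge2^{-J}$. Write $w_t=\sum_{j=0}^Jd_j$, where $d_0=w_1$ and $d_j=w_{s_j}-w_{s_{j-1}}$. From (23) we get $|d_j|_{A^*,s_j}\le3\beta\varphi(s_j)$. Since $\omega(s_j)\le\omega(t)$, we may apply (19) to each $d_j$ at its own scale $s_j$:

$$\|(E-A)^*w_t\|\le3K\beta\|v\|\sum_{j=0}^J\varphi(s_j)^{1-\gamma}\le C_1\beta\|v\| .$$

Now (22) follows from (23), $t^2\|v\|\|h\|\le m|h|_{E,t}$, and

$$\langle e_0,h\rangle=\langle e_0-A^*w_t,h\rangle+\langle w_t,Eh\rangle-\langle(E-A)^*w_t,h\rangle .$$

Next we find $h\in X$ with

$$\|(Bh,th)-(r,tv)\|_{Y\times X}\le4\eta m . \tag{24}$$

Under (11) take $h=v$, since $\|(B-\bar B)v\|\le2\eta|v|_{A,t}\le4\eta m$. Under (12) let $w=(BB^*+t^2)^{-1}(\bar B-B)v$. Then

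$$|w|_{B^*,t}^2=\langle v,(\bar B-B)^*w\rangle\le2\eta\|v\|\,|w|_{A^*,t}\le4\eta\|v\|\,|w|_{B^*,t}.$$

For $h=v+B^*w$ we have $r-Bh=t^2w$. So the left side of (24) equals $t|w|_{B^*,t}\le4\eta t\|v\|\le4\eta m$.

Consider the shifted Tikhonov functional and its gradient,

$$T_t(x)=\tfrac12\|F(x)-y^\delta\|^2+t^2\big(\tfrac12\|v\|^2+\langle e_0,v\rangle\big),\qquad g=B^*(F(x)-y^\delta)+t^2(v+e_0).$$

Let $C_1\beta_0\le\frac18$. By (4) and (22) with $E=\bar B$, applied to $v$, the value $T_t(x)$ lies between $\frac38m^2-bm$ and $\frac58m^2+bm+\frac12b^2$. Thus

$$\tfrac14m^2-2b^2\le T_t(x)\le m^2+3b^2 . \tag{25}$$

For $h$ from (24) we have $\langle(r,tv),(Bh,th)\rangle\ge(1-8\eta)m|h|_{B,t}$. Together with (4) and (22) for $E=B$, this yields $\langle g,h\rangle\ge(\frac12m-b)|h|_{B,t}$. Now $t\|h\|\le|h|_{B,t}$, and $h\ne0$ unless $m=0$. We conclude that

$$m\le2(G+b),\qquad\text{where }G=\|g\|/t . \tag{26}$$

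*Step 3.* We attach the index $n$ to the quantities of Step 2 at $x=x_n^\delta$, $t=t_n$. Then (5) reads $x_{n+1}^\delta=x_n^\delta-\frac14g_n$. Put $V_n=T_{t_n}(x_n^\delta)/t_n^2$ and $\varepsilon_n=b_n/t_n$. By (15), $\varepsilon_n\le3\beta\varphi(t_n)$ for $n\le n_*$. We require $61K\beta_0\le\frac1{32}$, which implies $\beta_0\le\rho$, and prove by induction that

$$\omega(t_n)\|v_n\|\le\tfrac1{32},\qquad V_n\le38\,\varepsilon_n^2\qquad(n\le n_*). \tag{27}$$

Taking $t=1$ and $h=e_0$ in (8) gives $\|e_0\|\le\sqrt2\beta$. Since $v_0=-e_0$ and $V_0\le\frac12(\|e_0\|+\delta)^2$, (27) holds for $n=0$.

Suppose it holds for some $n\le n_*$. Then (25) gives

$$m_n\le13b_n,\qquad\|v_n\|\le13\varepsilon_n\le39\beta\varphi(t_n). \tag{28}$$

Let $n<n_*$. As $t_n\le\varphi(t_n)$, we have $\|g_n\|\le2m_n+\delta+\sqrt2\beta t_n^2\le27b_n$. Hence $\|v_{n+1}\|\le20\varepsilon_n\le61\beta\varphi(t_{n+1})$. This proves the first part of (27) for $n+1$, and shows $x^\delta_{n+1}\in\mathcal B_\rho(x^\dagger)$.

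On this ball the Hessian of $T_{t_n}$ has norm at most $1+(\rho+\delta)/\rho+t_n^2\le4$. So the step decreases $T_{t_n}$ by at least $\frac18\|g_n\|^2$. By (26),

$$\|F(x_{n+1}^\delta)-y^\delta\|\le m_n+\delta+\tfrac14\|g_n\|\le3(G_n+b_n).$$

Since $t_{n+1}^{-2}-t_n^{-2}=\frac1{256}$, we obtain

$$V_{n+1}\le V_n-\tfrac18G_n^2+\tfrac9{256}(G_n^2+b_n^2)\le V_n-\tfrac1{16}G_n^2+\tfrac1{16}b_n^2 .$$

By (25) and (26), $t_n^2V_n\le8G_n^2+11b_n^2$. Therefore

$$V_{n+1}\le\Big(1-\frac{t_n^2}{128}\Big)V_n+\frac{19}{128}t_n^2\varepsilon_n^2\le38\Big(1-\frac{t_n^2}{256}\Big)\varepsilon_n^2\le38\,\frac{t_{n+1}^2}{t_n^2}\,\varepsilon_n^2\le38\,\varepsilon_{n+1}^2 .$$

The last inequality holds because $\varphi(t)/t$ is nonincreasing. This completes the induction, and (28) is (16).

Estimate (17) follows from $\beta t_{n_*+1}^{1+\nu}<\delta$. Finally, $t_{n(\delta)}$ is of order $\sqrt\delta$. In case (C) we thus have $n(\delta)\le n_*$ for small $\delta$, which gives (18). ∎

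*Remark 2.* Under (11) and (A), take $h=v$ and $t=\max\{\|Av\|/\|v\|,(K\|v\|)^{k-1}\}$ in (19). For small $v$ this gives

$$\|(F'(x^\dagger+v)-A)v\|\le C\big(\|Av\|^{\frac{k-2}{k-1}}\|v\|^{\frac k{k-1}}+\|v\|^k\big).$$

For each of the two terms, the restriction in (6) reads $\nu\ge1/(k-1)$. So here the order of differentiability supplies the degree of nonlinearity that is postulated in [14].

**Proposition 1.** *Theorem 1 is false in case (A) for every $0<\nu<1/(k-1)$, and in case (C) with $a=0$ for every $0<p<2$. This is so even if (11) and (12) both hold uniformly.*

*Proof.* In both examples $X=Y=\ell^2(\mathbb N_0)$, $x^\dagger=0$, $y=0$, and $A=\operatorname{diag}(2^{-j})$. For every $j\ge1$ there will be a further solution $x_0$ whose only nonzero entry is $\epsilon_j$, at position $j$. With exact data, the iteration started at $x_0$ stays there. Moreover (8) holds with $\beta=\epsilon_j/\varphi(2^{-j})$. It therefore suffices to arrange $\epsilon_j/\varphi(2^{-j})\to0$. Rescaling $F$ changes $\beta$ only by a fixed factor.

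For (A) choose $\nu<\theta<1/(k-1)$ and

$$F(\xi)_j=2^{-j(1+\theta)}\sin(2^{j\theta}\xi_j),\qquad\epsilon_j=\pi2^{-j\theta}.$$

The derivatives of the components up to order $k$ have summable bounds, and both inequalities (13) hold everywhere with $c=1$.

For (C) let $f(s)=\sin^2(\sqrt s)/s$. This function is entire, $|f(s)|\le e^{2\sqrt{|s|}}$ on $\mathbb C$, and $|f(s)|\le1$, $|sf'(s)|\le2$ for $s\ge0$. Put

$$F(\xi)_0=\xi_0,\qquad F(\xi)_j=2^{-j}\xi_jf(s_j),\qquad s_j=j^2(\xi_0+\xi_j),\qquad\epsilon_j=\pi^2j^{-2}.$$

Then $F$ is holomorphic and bounded on the complex ball of radius $1/100$, and

$$(F'(\xi)h)_j=2^{-j}\Big(f(s_j)h_j+\frac{\xi_j}{\xi_0+\xi_j}\,s_jf'(s_j)\,(h_0+h_j)\Big).$$

If $\|\xi-(\tau,0,0,\dots)\|\le\tau/4$, then $s_j>0$ and the sequence $(\xi_j/(\xi_0+\xi_j))_{j\ge1}$ has $\ell^2$-norm at most $\frac12$. So both inequalities (13) hold uniformly on a cone. Finally, $\epsilon_j/\varphi(2^{-j})=O(j^{p-2})$. ∎

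We return to the model problems, with $Y=L^2(S)$. For (1) we take $X=H^{3/2}(S)$ and $F(x)=-\partial_nu|_S$. For (2) we take $X=H^4(S)$ and $F(x)=\partial_nu|_S$. In (5), the operator and the data are multiplied by a constant so that $\|F'\|\le1$ near $x^\dagger$. This affects only constants and is suppressed below.

**Theorem 2.** *Let $x^\dagger<0$ and assume one of the following.*

*(i) $F$ belongs to (1) or (2), $d\in\{2,3\}$, $x^\dagger\in C^\infty(S)$, and $p>0$ is arbitrary.*

*(ii) $F$ belongs to (1), $d=2$, $p>2$, and $x^\dagger\in H^{p+3/2}(S)$.*

*Then there are $q$ and $\epsilon>0$, depending on $x^\dagger$ and $p$, such that $\|x_0-x^\dagger\|_{H^q(S)}\le\epsilon$ implies*

$$\|x_n-x^\dagger\|_X=O\big((\ln n)^{-p}\big)\ \text{ for exact data},\qquad\|x^\delta_{\lceil1/\delta\rceil}-x^\dagger\|_X=O\big(|\ln\delta|^{-p}\big)\ \text{ as }\delta\to0.$$

*In case (ii) one can take $q=p+\frac32$.*

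*Remark 3.* Theorem 2 has no nonlinearity condition and no abstract source condition among its hypotheses. Neither the iteration nor its stopping index depends on $p$.

*Proof.* We verify (12), (C) and (8). In case (i) we may assume $p>10$. Write $D=D_{x^\dagger}$, $\Gamma=\partial D$ and $z^\dagger=z_{x^\dagger}$. In both cases $x^\dagger\in C^3$. Let $P$ be the Poisson kernel of $\Omega$, and $H_g$ the harmonic extension of $g\in Y$ to $\Omega$.

Fix $\tau_1\ge2$ with $e^{-\tau_1}\overline\Omega\subset D$. The gauge function $|z|e^{-x^\dagger(z/|z|)}$ of $D$ is positively homogeneous and Lipschitz. Hence there is $c_0>0$ with

$$e^{-\tau}\overline D+c_0\tau\overline\Omega\subset D\qquad\text{for }0<\tau\le\tau_1+2 . \tag{29}$$

For such $\tau$, for $\psi$ harmonic in $D$, $z\in\Gamma$, and $b\in\Omega$, Poisson's formula gives

$$\psi(e^{-\tau}z+c_0\tau b)=\int_SP(b,\zeta)\,\psi(e^{-\tau}z+c_0\tau\zeta)\,d\zeta . \tag{30}$$

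The kernel $P(b,\zeta)$ is holomorphic and bounded for $b$ in a neighbourhood of $0\in\mathbb C^d$, uniformly in $\zeta$. The cone will consist of the inward perturbations

$$x=x^\dagger-\tau v,\qquad\|v-1\|_X\le r_1,\quad0<\tau\le\tau_0, \tag{31}$$

with $r_1$ and $\tau_0$ small. It is of the form (10).

*Step 1: range inclusion for (1).* By Green's formula, $F(x)(\zeta)=\int_{D_x}P(z,\zeta)\,dz$. Hence

$$\langle F'(x)h,g\rangle=\int_Se^{dx}\,(H_g\circ z_x)\,h\,d\xi,\qquad\|F'(x)^*g\|_X=\|e^{dx}H_g\circ z_x\|_{H^{-3/2}(S)}. \tag{32}$$

The functions $s\mapsto e^{ds}P(e^s\xi,\zeta)$ are holomorphic and uniformly bounded near the range of $x^\dagger$, and $X\subset C(S)$. So $F$ is analytic. Note also that $X$ is a Banach algebra, so its elements are multipliers on $H^{-3/2}(S)$.

For harmonic $\psi\in H^1(D)$ we have the norm equivalence (cf. [1])

$$\|\psi\circ z^\dagger\|_{H^{-3/2}(S)}\asymp\|\psi\|_{H^{-1}(D)},\qquad H^{-1}(D)=H_0^1(D)^* . \tag{33}$$

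To see this, use $\int_D\psi\Delta U=\int_\Gamma\psi\,\partial_nU$ for $U\in H^3(D)\cap H_0^1(D)$. Every $f\in H_0^1(D)$ is of the form $\Delta U$ with $\|\partial_nU\|_{H^{3/2}(\Gamma)}\le C\|f\|_{H^1}$, by $H^3$ regularity on $C^3$ domains. This gives one inequality. Conversely, let $h\in H^{3/2}(\Gamma)$. The trace theorem [6, Theorem 1.5.1.2] provides $U$ with $\|U\|_{H^3}\le C\|h\|_{H^{3/2}}$ and

$$U=0,\qquad\partial_nU=h,\qquad\partial_n^2U=-(\operatorname{div}_\Gamma n)\,h\qquad\text{on }\Gamma .$$

Then $\Delta U\in H^1_0(D)$, which gives the other inequality.

By (29), a change of variables and extension of test functions by zero, the map $\psi\mapsto\psi(e^{-\tau}\cdot+c_0\tau\zeta)$ is bounded in the norm of $H^{-1}(D)$, uniformly in $\tau\le1$ and $\zeta\in S$. So (33) yields

$$\|H_g(e^{-\tau}z^\dagger+c_0\tau\zeta)\|_{H^{-3/2}(S)}\le C\|H_g\circ z^\dagger\|_{H^{-3/2}(S)} . \tag{34}$$

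For $x$ as in (31) we have $z_x=e^{-\tau}z^\dagger+c_0\tau b$, where

$$b=e^{-\tau}z^\dagger\,\frac{e^{\tau(1-v)}-1}{c_0\tau},\qquad\|b\|_{X^d}\le Cr_1 .$$

For small $r_1$, the power series of $P$ shows that $\|P(b(\cdot),\zeta)\|_X\le C$. From (30) and (34) we obtain $\|H_g\circ z_x\|_{H^{-3/2}}\le C\|H_g\circ z^\dagger\|_{H^{-3/2}}$. Since $e^{dx}$ and $e^{-dx^\dagger}$ are uniformly bounded multipliers, (32) gives $\|F'(x)^*g\|\le C\|A^*g\|$. Thus (12) and (14) hold with $a=0$.

*Step 2: range inclusion for (2).* Here $X\subset C^{2,1/2}(S)$. Pull (2) back to $\Omega\setminus\overline D$ by the map $z\mapsto z\exp\big(\chi(z)(x-x^\dagger)(z/|z|)\big)$, where the smooth cutoff $\chi$ equals $1$ near $\Gamma$ and vanishes near $S$. The resulting Dirichlet operator on $C^{2,1/2}$ depends analytically on $x$, and it is invertible at $x^\dagger$ by Schauder theory. Hence $F$ is analytic, and $\nabla u$ is uniformly bounded for $x$ near $x^\dagger$.

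The domain derivative (see [9, Chapter 5]) is $F'(x)h=\partial_nu'|_S$, where $u'$ is harmonic in $\Omega\setminus\overline{D_x}$ and

$$u'=0\ \text{ on }S,\qquad u'\circ z_x=-\kappa_xh,\qquad\kappa_x=(z\cdot\nabla u)\circ z_x .$$

The function $\kappa^\dagger=\kappa_{x^\dagger}$ is smooth, and it is positive by Hopf's lemma.

For $x$ as in (31) we have $D_x\subset e^{-\tau/2}D$. By (29), the distance from $\Gamma$ to $D_x$ is at least $c_0\tau/2$. The maximum principle and interior estimates give $\|u'\circ z^\dagger\|_{C^4}\le C\tau^{-4}\|h\|_X$. Restricting $u'$ to $\Omega\setminus\overline D$ shows that

$$F'(x)h=A\big(-(u'\circ z^\dagger)/\kappa^\dagger\big).$$

Thus (12) and (14) hold with $a=4$.

*Step 3: the source condition in case (i).* For both problems we can write

$$\langle Ah,g\rangle=\int_\Gamma H_g\,\sigma_h,\qquad\langle e_0,h\rangle_X=\int_\Gamma\psi\,\sigma_h,\qquad\|\sigma_h\|_{L^1(\Gamma)}\le C\|h\|_X, \tag{35}$$

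where $\psi$ is harmonic in $D$, and for each $l$ there is $q$ with $\|\psi\|_{C^l(\overline D)}\le C\|e_0\|_{H^q}$.

Indeed, let $\Lambda=(1-\Delta_S)^{1/2}$ and identify $S$ with $\Gamma$ through $z^\dagger$. For (1), $\sigma_h$ is a smooth positive multiple of $h$ by (32), and $\psi|_\Gamma$ is a smooth multiple of $\Lambda^3e_0$. For (2), let $W$ be the single layer operator on $\Gamma$ formed with the Green function of $\Omega$. It is symmetric and maps each $H^j(\Gamma)$ isomorphically onto $H^{j+1}(\Gamma)$. Then $\sigma_h=W^{-1}(\kappa^\dagger h)$, and $\psi|_\Gamma$ is $W$ applied to a smooth multiple of $\Lambda^8e_0$.

By homogeneity let $\|h\|_X=1$ and $\|\psi\|_{C^l}=1$. Given $t$, put $s=\max\{t,\|Ah\|\}\le1$ and

$$\ell(\tau)=\int_\Gamma\psi(e^{-\tau}z)\,\sigma_h(z)\,dS(z).$$

Using (30) with complex $b$, we extend $\ell$ to a holomorphic function, bounded by a fixed constant, on a fixed triangle

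$$\Sigma=\{0<\operatorname{Re}\tau<\tau_1+2,\ |\operatorname{Im}\tau|<c\operatorname{Re}\tau\}.$$

For $\tau\in I=[\tau_1,\tau_1+1]$ the function $\psi(e^{-\tau}\cdot)$ is some $H_g$ with $|g|\le1$. By (35), $|\ell|\le Cs$ on $I$.

The two-constants theorem [21] now gives $|\ell(\tau)|\le Cs^{\varpi(\tau)}$, where $\varpi$ is the harmonic measure of $I$ in $\Sigma\setminus I$. By Harnack's inequality, $\varpi(\tau/2)\ge c\,\varpi(\tau)$ on $(0,1]$. Hence $\varpi(\tau)\ge c\tau^\lambda$ there, with $\lambda>0$ depending only on $D$.

Choose $l\ge2\lambda p$. The $l$-th forward difference of $\ell$ at $0$ with step $\tau$ is at most $C\tau^l$ in modulus. Therefore

$$|\ell(0)|\le C\big(\tau^l+s^{c\tau^\lambda}\big)\qquad\text{for }0<\tau\le1/l .$$

With $\tau=l^{-1}(1+|\ln s|)^{-1/(2\lambda)}$ we get

$$|\langle e_0,h\rangle|=|\ell(0)|\le C\varphi(s)\le C\frac{\varphi(t)}t\,s\le C\frac{\varphi(t)}t|h|_{A,t}.$$

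Thus (8) holds with $\beta=C\|e_0\|_{H^q}$.

*Step 4: the source condition in case (ii).* Let $E=\|e_0\|_{H^{p+3/2}}$ and $f=e^{-2x^\dagger}\Lambda^3e_0\in H^{p-3/2}(S)$. Then $\langle e_0,h\rangle_X=\int_Se^{2x^\dagger}fh$.

The curve $\Gamma$ is of class $C^\sigma$ for some non-integer $\sigma>p+\frac12$. By the Kellogg–Warschawski theorem [18, Theorems 3.5 and 3.6], the boundary correspondences of the interior and exterior conformal maps are $C^\sigma$ diffeomorphisms. They therefore preserve $H^s$ for $0\le s\le p+\frac12$.

Harmonic conjugation in the disc yields a function $\Phi\in H^1(D)\cap C(\overline D)$, holomorphic in $D$, with $\operatorname{Re}\Phi\circ z^\dagger=f$ and $\|\Phi\circ z^\dagger\|_{H^{p-3/2}}\le CE$. Let $\Theta''=\Phi$ with $\Theta(0)=\Theta'(0)=0$. Integrating twice along $\Gamma$ gives $\|\Theta\circ z^\dagger\|_{H^{p+1/2}}\le CE$.

Let $\Xi$ map the exterior of the unit disc conformally onto the exterior of $D$, with $\Xi(\infty)=\infty$. Expand $\Theta(\Xi(w))=\sum_{j\in\mathbb Z}a_jw^j$ on $|w|=1$, and let $\vartheta_N=\sum_{j>N}a_jw^j$. Then $\|\vartheta_N\|_{H^{1/2}}\le CEN^{-p}$.

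The Cauchy integral over $\Gamma$ is bounded from $H^{1/2}(\Gamma)$ to $H^1(D)$ and reproduces $\Theta$. It maps $(\Xi^{-1})^j$ to zero for $j<0$, and to the Faber polynomial of degree $j$ for $j\ge0$. Subtracting the Cauchy integral of $\vartheta_N\circ\Xi^{-1}$ from $\Theta$ thus leaves a polynomial $\Theta_N$ of degree at most $N$ with

$$\|\Theta-\Theta_N\|_{H^1(D)}\le CEN^{-p}.$$

Put $g_N=\operatorname{Re}\Theta_N''|_S$. Then $\|\operatorname{Re}\Phi-H_{g_N}\|_{H^{-1}(D)}\le CEN^{-p}$. Since $D$ contains a disc about $0$, on which the monomials are orthogonal, we also have $\|g_N\|\le CEC_2^N$ for some $C_2>1$. By (32) and (33),

$$|\langle e_0,h\rangle|\le CE\big(N^{-p}\|h\|+C_2^N\|Ah\|\big).$$

For $N=1+\lfloor|\ln t|/(2\ln C_2)\rfloor$ we have $N^{-p}\le C\varphi(t)$ and $C_2^N\le Ct^{-1/2}\le C\varphi(t)/t$. So (8) holds with $\beta=CE$.

In both cases (8) holds with $\beta=\beta_0$ once $\epsilon$ is small enough, and Theorem 1 applies. ∎

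*Remark 4.* Consider (1) with $d=2$ and $x^\dagger$ constant. For constant $x$, the operator $F'(x)$ is diagonal in the Fourier basis, with singular values of order $(1+|j|)^{-3/2}e^{|j|x}$. Both inclusions (11) and (12) therefore fail for every constant $x>x^\dagger$. So (7) fails, and the restriction to a cone is essential.

Next let $v_N=\epsilon_N\cos N\theta$, where $\theta$ is the polar angle and $\epsilon_N=\epsilon N^{-p-3/2}$. Then $\|Av_N\|$ is exponentially small in $N$, whereas the mean value of $(F'(x^\dagger+v_N)-A)v_N$ is of order $\epsilon_N^2$. This rules out (6) with $c_1>0$.

Finally, let $x^{(N)}=x^\dagger+v_N-\lambda_N$, where the constant $\lambda_N\asymp\epsilon_N^2$ is chosen to preserve the area. By rotational symmetry, the Fourier coefficients of $F(x^{(N)})-F(x^\dagger)$ of order below $N$ vanish. Hence this difference is $O(e^{-cN})$, while $\|A(x^{(N)}-x^\dagger)\|\ge c\epsilon_N^2$. So the tangential cone condition fails for every constant.

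The same elements satisfy $\|x^{(N)}-x^\dagger\|_{H^{p+3/2}}\le C\epsilon$ and $\|x^{(N)}-x^\dagger\|_X\ge c\epsilon N^{-p}$, and they cannot be distinguished from $x^\dagger$ at noise level $Ce^{-cN}$. No method therefore has worst case error $o(|\ln\delta|^{-p})$ on an $H^{p+3/2}$-ball about a disc. In this sense the exponent in Theorem 2(ii) is optimal.

## References

1. S. R. Bell. A duality theorem for harmonic functions. *Michigan Math. J.*, 29:123–128, 1982.
2. P. Borwein and T. Erdélyi. *Polynomials and Polynomial Inequalities*. Springer, 1995.
3. P. Deuflhard, H. W. Engl, and O. Scherzer. A convergence analysis of iterative methods for the solution of nonlinear ill-posed problems under affinely invariant conditions. *Inverse Problems*, 14:1081–1106, 1998.
4. R. G. Douglas. On majorization, factorization, and range inclusion of operators on Hilbert space. *Proc. Amer. Math. Soc.*, 17:413–415, 1966.
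5. J. Gao, X. Lu, and L. Tian. Anderson-accelerated Landweber iteration with regularization guarantees for nonlinear ill-posed problems. arXiv:2611.33677, 2026.
6. P. Grisvard. *Elliptic Problems in Nonsmooth Domains*. Pitman, 1985.
7. M. Hanke, A. Neubauer, and O. Scherzer. A convergence analysis of the Landweber iteration for nonlinear ill-posed problems. *Numer. Math.*, 72:21–37, 1995.
8. T. Hein and B. Hofmann. Approximate source conditions for nonlinear ill-posed problems – chances and limitations. *Inverse Problems*, 25:035003, 2009.
9. A. Henrot and M. Pierre. *Shape Variation and Optimization*. European Mathematical Society, 2018.
10. F. Hettlich and W. Rundell. Iterative methods for the reconstruction of an inverse potential problem. *Inverse Problems*, 12:251–266, 1996.
11. B. Hofmann and P. Mathé. Tikhonov regularization with oversmoothing penalty for non-linear ill-posed problems in Hilbert scales. *Inverse Problems*, 34:015007, 2018.
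12. T. Hohage. Logarithmic convergence rates of the iteratively regularized Gauss–Newton method for an inverse potential and an inverse scattering problem. *Inverse Problems*, 13:1279–1299, 1997.
13. Q. Jin. Convergence rates of Landweber-type methods for inverse problems in Banach spaces. arXiv:2411.09113, 2024.
14. B. Kaltenbacher. Convergence rates for the iteratively regularized Landweber iteration in Banach space. In *System Modeling and Optimization (CSMO 2011)*, pages 38–48. Springer, 2013.
15. B. Kaltenbacher. Convergence guarantees for coefficient reconstruction in PDEs from boundary measurements by variational and Newton-type methods via range invariance. *IMA J. Numer. Anal.*, 44:1269–1312, 2024.
16. A. Kirsch. Characterization of the shape of a scattering obstacle using the spectral data of the far field operator. *Inverse Problems*, 14:1489–1512, 1998.
17. B. T. Polyak. Gradient methods for the minimisation of functionals. *USSR Comput. Math. Math. Phys.*, 3:864–878, 1963.
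18. Ch. Pommerenke. *Boundary Behaviour of Conformal Maps*. Springer, 1992.
19. R. Potthast. On the convergence of a new Newton-type method in inverse scattering. *Inverse Problems*, 17:1419–1434, 2001.
20. R. Ramlau. TIGRA – an iterative algorithm for regularizing nonlinear ill-posed problems. *Inverse Problems*, 19:433–465, 2003.
21. T. Ransford. *Potential Theory in the Complex Plane*. Cambridge University Press, 1995.
22. O. Scherzer. A modified Landweber iteration for solving parameter estimation problems. *Appl. Math. Optim.*, 38:45–68, 1998.
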